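\documentclass[10pt, journal, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}

\begin{document}

\title{A Staircase Law for Linear Coded Caching in Characteristic Zero over Random Multi-Server Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the delivery of a library of $N\ge K$ files from $P$ servers to $K$ users, each of which caches $M_U$ files and is attached to $\rho$ random servers. Mital, G\"und\"uz and Ling left open how much latency can be saved when the servers hold overlapping content and align interference. We answer this question, up to constant factors, for linear schemes in characteristic zero. This class allows arbitrary coded placement and subpacketization, and covers every linear scheme that works in infinitely many characteristics. Fix $\rho$ and a non-integer $\kappa\in(1,\rho)$, and let $K=\lceil P^\kappa\rceil$ and $j=\lceil\kappa\rceil$. Suppose that $2\le N/M_U\le cP^{\kappa-j+1}/\ln P$ for a small constant $c$, and that each server can store a fraction $1/\rho+(1-1/\rho)(M_U/N)^{1/j}$ of the library. Then the optimal average latency is $\Theta(P(N/M_U)^{1-1/j})$ for successive transmissions and $\Theta((N/M_U)^{1-1/j})$ for parallel transmissions. The exponent therefore climbs the staircase $1/2,2/3,3/4,\ldots$ as the user population grows. The lower bound holds even if every server stores the whole library and the topology is known at placement time. It rests on a new dimension inequality for subspaces indexed by the vertices of a sparse random hypergraph.
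\end{abstract}

\section{Introduction}

On a single broadcast link, coded caching serves any number of users in time at most $N/M_U$, where $N$ is the number of files and $M_U$ is the cache size \cite{man}. In a dense cellular network no transmitter reaches all the users. Mital, G\"und\"uz and Ling \cite{mgl} modelled this situation by $P$ servers with limited storage, of which each of the $K$ users hears a random set of $\rho$. The servers transmit either successively or in parallel. Their scheme stores the library under a maximum distance separable (MDS) code, and sends each multicast message through a minimum set of servers covering its recipients. When there are many users per server, its successive latency is of order $(P/\rho)(N/M_U)$, however large the server storage is.

The lower bound of \cite{mgl} assumes uncoded caches and excludes repeated content at the servers. A three-user example in the same paper shows why the second assumption matters: with repeated content, a user can combine the signals of two servers so that the interference aligns with its cache. Finding a lower bound and an optimal scheme in the presence of repetition was posed there as an open problem.

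We solve this problem, up to constant factors, for linear schemes in characteristic zero and a polynomial number of users. Let $\rho$ be fixed, and let $K=\lceil P^\kappa\rceil$ for a fixed non-integer $\kappa\in(1,\rho)$. For any fixed $N/M_U\ge2$, all sufficiently large $P$, and enough server storage, the optimal average successive latency is
\begin{equation}\label{eq:intro}
\Theta\Big(P\,(N/M_U)^{1-1/\lceil\kappa\rceil}\Big),
\end{equation}
with constants that depend only on $\rho$ and $\kappa$. Theorem~\ref{thm:main} also allows $N/M_U$ to grow polynomially with $P$. The storage needed beyond the MDS level $N/\rho$ is at most a fraction $(M_U/N)^{1/\lceil\kappa\rceil}$ of the library. Alignment thus gains a factor of order $(N/M_U)^{1/\lceil\kappa\rceil}$ over the minimum cover scheme, and no scheme in this class gains more. The integer $\lceil\kappa\rceil$ is the smallest size for which a group of servers has only a bounded number of users in common. The remaining servers of a user do not improve the exponent. We make no claim about nonlinear schemes, or about linear schemes tied to particular characteristics.

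The closest models are the combination networks of \cite{ji,zy}, in which every $\rho$-set of relays serves exactly one user. Cut-set bounds for them are given in \cite{ji}, and stronger bounds for uncoded placement in \cite{wan1}. For random topologies, Bayat, Wan and Caire \cite{bwc} optimize the routing of the multicast messages by linear programming. In the regime of \eqref{eq:intro}, cut-set bounds give only $\Omega(P)$; see Section~\ref{sec:disc}. Our scheme combines two known ideas. Wan, Ji, Piantanida and Tuninetti \cite{wan2} use overheard messages as side information in a second delivery round. Our second round is a product version of the multi-access scheme of Muralidhar, Katyal and Rajan \cite{mkr}.

The main contribution is the lower bound. It is related to the rescaling method of Barthe \cite{barthe} and Forster \cite{forster}, which was applied to locally correctable codes in \cite{dsw} and to subspace arrangements in \cite{dh,dgos}. That method optimizes a log-determinant to find one basis in which typical \emph{pairs} of subspaces are almost orthogonal. Above the first step of the staircase, we must control the sums of three or more subspaces. Such a sum can contain a direction that is far from every summand, obtained by subtracting nearly parallel vectors, and these directions can in turn nearly cancel. We therefore optimize over noisy measurements assigned to all small groups of servers, and study the optimizer instead of the original scheme.

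\textbf{\textit{Notations}}. We write $[n]=\{1,\ldots,n\}$ and $s_J=(s_i)_{i\in J}$. For a matrix $A$, $A^*$ is the conjugate transpose and $\|A\|$ is the Frobenius norm. The identity is $\Id$, and $\preceq$ is the positive semidefinite order. A Hermitian matrix is \emph{supported on} a subspace if its range lies in that subspace. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $\rho$.

\section{Problem Setting}

We use the model of \cite{mgl}. There are $N\ge K$ files $W_1,\ldots,W_N$, each of $F$ symbols. Each server stores at most $M_SF$ symbols, and each user caches at most $M_UF$ symbols. After placement, user $k$ is attached to a uniformly random $\rho$-set $\mathcal Z_k\subseteq[P]$, independently of the other users, and requests a file $d_k$. Server $p$ then sends $R_pF$ symbols, computed from its storage, to the users in $\mathcal K_p=\{k:p\in\mathcal Z_k\}$.

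\subsection{Formal Problem Statement}

The storage and cache contents are functions of the library alone. The encoders and decoders may depend on the whole topology and on the demand vector, and the rates $R_p$ may depend on the topology. Every user must recover its file for every demand vector in $[N]^K$. The successive and parallel latencies are $T_{sd}=\sum_pR_p$ and $T_{pd}=\max_pR_p$.

\begin{definition}
A scheme is \emph{linear in characteristic zero} if the symbols are complex numbers and all storage, caching, encoding and decoding maps are linear. We write $T^\star_{sd}$ and $T^\star_{pd}$ for the infima of $\E[T_{sd}]$ and $\E[T_{pd}]$ over all $F$ and all such schemes.
\end{definition}

\begin{remark}
Coding across files is allowed, and the coefficients are unrestricted. Once $F$ and all the sizes are fixed, the existence of a linear scheme is a finite system of polynomial equations with integer coefficients. If this system has no complex solution, then by the Nullstellensatz it has solutions in only finitely many characteristics. Our lower bound therefore applies to every linear scheme over finite fields that can be realized, with the same sizes, in infinitely many characteristics. The schemes and the alignment example of \cite{mgl} have this property when XOR is read as addition.
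\end{remark}

\section{Storage, Caching and Delivery Scheme}\label{sec:scheme}

Fix an integer $j$ with $2\le j\le\rho$, and assume $N/M_U\ge2$. Put $h=\lceil N/M_U\rceil$ and $q=\lceil h^{1/j}\rceil$. Split file $W_n$ into blocks $W_n(x,y)$ of $\rho$ symbols, indexed by $x\in\mathbb Z_h^K$ and $y\in\mathbb Z_q^P$. The $p$-th \emph{share} of a block $(w_0,\ldots,w_{\rho-1})$ is $\sum_iw_ip^i$. Any $\rho$ shares determine the block, over $\C$ and in every characteristic larger than $P$.

\subsection{Server Storage Placement}

Server $p$ stores each block with $y_p=0$ in full, and the $p$-th share of every other block. This takes $N/\rho+(1-1/\rho)N/q$ files, so it is enough that
\begin{equation}\label{eq:storage}
M_S\ \ge\ \frac N\rho+\Big(1-\frac1\rho\Big)N\Big(\frac{M_U}N\Big)^{1/j}.
\end{equation}

\subsection{User Cache Placement}

User $k$ caches the blocks with $x_k=0$, as in \cite{pda}. They amount to $N/h\le M_U$ files.

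\subsection{Delivery Phase}

Let $\mathbf 1_k$ be the $k$-th unit vector. For $e\in\mathbb Z_h\setminus\{0\}$ define
\[
V_e(x,y)=\sum_{k\in[K]}W_{d_k}(x+e\mathbf 1_k,\,y).
\]
If $x_k=0$, user $k$ has cached every summand except its own. It therefore decodes its file from the blocks $V_e(x,y)$ with $x_k=0$. Enumerate the corresponding pairs $(e,x)$ by an index $i\in[(h-1)h^{K-1}]$, and call these blocks $V_{k,i}(y)$.

In the first round, server $p$ sends all the blocks $V_e(x,y)$ with $y_p=0$. Their total size is $(h-1)/q$ files.

For the second round, server $p$ chooses for each $k\in\mathcal K_p$ a set $H_k\subseteq\mathcal Z_k\setminus\{p\}$ of size $j-1$. Let $\nu$ be the largest number of users attached to all the servers of one $j$-set. At most $\nu$ users of $\mathcal K_p$ have the same set $H_k$. So $\mathcal K_p$ splits into at most $\nu$ groups, within each of which the sets $H_k$ are distinct. For $w\in\mathbb Z_q^{j-1}$, let $w[H_k]\in\mathbb Z_q^P$ have the entries of $w$ in the positions $H_k$, and zeros elsewhere. For every group $\mathcal G$ and all $i,w,y$, server $p$ sends the $p$-th share of
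\begin{equation}\label{eq:round2}
\sum_{k\in\mathcal G}V_{k,i}\big(y+w[H_k]\big).
\end{equation}
By linearity it can compute these shares. Their total size is at most $\nu q^{j-1}/\rho$ files.

User $k$ uses the sums \eqref{eq:round2} in which $y$ vanishes on $H_k$. For any other $k'\in\mathcal G$ there is a server $p'\in H_k\setminus H_{k'}$. Coordinate $p'$ of $y+w[H_{k'}]$ is zero, so user $k$ received the summand of $k'$ from server $p'$ in the first round. It thus obtains the $p$-th share of $V_{k,i}(y+w[H_k])$, and $y+w[H_k]$ runs over all of $\mathbb Z_q^P$. The shares from its $\rho$ servers determine every block that it needs. Since $q\le2h^{1/j}$, on every topology we have
\begin{equation}\label{eq:ach}
\max_pR_p\ \le\ \frac hq+\frac{\nu q^{j-1}}\rho\ \lesssim\ \nu\,(N/M_U)^{1-1/j}.
\end{equation}

\section{Successive Transmissions}

\begin{lemma}\label{lem:nu}
If $K=\lceil P^\kappa\rceil$ with $0<\kappa<j$, then $\E[\nu]\le j/(j-\kappa)+\exp(2\rho^j)$.
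\end{lemma}
\begin{proof}
A user is attached to a given $j$-set with probability at most $(\rho/P)^j$. Hence $\Pr(\nu\ge i)\le P^j(2\rho^jP^{\kappa-j})^i/i!$. This is at most $(2\rho^j)^i/i!$ when $i\ge j/(j-\kappa)$. Now sum over $i\ge1$.
\end{proof}

In the following theorem, $C_0=C_0(\rho)$ is the constant of Theorem~\ref{thm:lower}.

\begin{theorem}[Staircase law]\label{thm:main}
Fix $\rho\ge2$ and a non-integer $\kappa\in(1,\rho)$, and put $j=\lceil\kappa\rceil$. Let $P\ge\rho$ and $N\ge K=\lceil P^\kappa\rceil$. If \eqref{eq:storage} holds and
\[
2\ \le\ \frac N{M_U}\ \le\ \frac K{C_0P^{j-1}\ln K},
\]
then the optimal average latency of linear schemes in characteristic zero is
\[
T^\star_{sd}=\Theta\big(P\,(N/M_U)^{1-1/j}\big),
\]
where the implied constants depend only on $\rho$ and $\kappa$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:ach} and Lemma~\ref{lem:nu}. The lower bound follows from Theorem~\ref{thm:lower} below.
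\end{proof}

\section{Lower Bound}

\begin{theorem}\label{thm:lower}
For every $\rho\ge2$ there is a constant $C_0$ with the following property. Let $2\le j\le\rho\le P$, $N\ge K\ge2$ and $N/M_U\ge2$, and suppose that
\begin{equation}\label{eq:dense}
K\ \ge\ C_0\,(N/M_U)\,P^{j-1}\ln K .
\end{equation}
Then, with probability at least $1-1/K$ over the topology, every linear scheme in characteristic zero satisfies $T_{sd}\gtrsim P(N/M_U)^{1-1/j}$. This holds even if $M_S=N$ and the placement depends on the topology.
\end{theorem}

\subsection{Reduction to a Dimension Inequality}

Let $\cJ$ be the family of all subsets of $[\rho]$ of size at most $j-1$, including the empty set. Let $(s,\chi)$ be a random element of $[n]^\rho\times[r]$. We think of $s$ as the servers of a random user, and of $\chi$ as the color of that user. Write $\E_0$ for expectation under the uniform distribution on $[n]^\rho$.

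\begin{definition}
The pair $(s,\chi)$ is \emph{balanced} if the following hold for all $J,J'\in\cJ$.
\begin{enumerate}
\item[(B1)] Every value of $(s_J,\chi)$ has probability between $1/(2rn^{|J|})$ and $2/(rn^{|J|})$.
\item[(B2)] For all functions $\Phi(s_J)$ and $\Psi(s_{J'})$ with values in the Hermitian matrices of any one size,
\[
\big|\E\tr(\Phi\Psi)-\E_0\tr(\Phi\Psi)\big|\le r^{-1/2}\big(\E_0\|\Phi\|^2\,\E_0\|\Psi\|^2\big)^{1/2}.
\]
\end{enumerate}
\end{definition}

\begin{theorem}[Dimension inequality]\label{thm:dim}
Let $2\le j\le\rho$, and let $(s,\chi)$ be balanced, with $r\ge r_0$ for a constant $r_0=r_0(\rho)\ge2$. Let $\cY$ be a complex coordinate space of finite dimension, and let $Y_1,\ldots,Y_r:\cY\to\C^m$ select disjoint blocks of $m$ coordinates. Suppose that subspaces $\cX_{i,p}\subseteq\cY$, for $i\in[\rho]$ and $p\in[n]$, satisfy
\begin{equation}\label{eq:decode}
\dim\Big(\ran Y_\chi^*\cap\sum_{i=1}^\rho\cX_{i,s_i}\Big)\ge\frac{3m}4
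\end{equation}
with probability one. Then $\sum_i\E\dim\cX_{i,s_i}\gtrsim m\,r^{1-1/j}$.
\end{theorem}

We first deduce Theorem~\ref{thm:lower}. We use the matrix Bernstein inequality \cite[Theorem~1.6]{tropp}. It states that if $Z_k$ are independent centered $d_1\times d_2$ matrices of operator norm at most $2$, and both $\sum_k\E Z_kZ_k^*$ and $\sum_k\E Z_k^*Z_k$ have operator norm at most $v$, then $\sum_kZ_k$ has operator norm at least $t$ with probability at most $(d_1+d_2)\exp(-t^2/(2v+4t/3))$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $C_0$ large, \eqref{eq:dense} and $N\ge K$ give $M_U\ge1$. Put $\ell=\lceil4M_U\rceil$ and $r=\max\{1,\lfloor N/\ell\rfloor\}$, so that $r\le N/M_U\le10r$.

Choose $\rho$ disjoint classes of $n=\lfloor P/\rho\rfloor$ servers, and keep the users that have one server in each class. Each user is kept with probability at least $(2\rho)^{-\rho}$. Given the number $K'$ of kept users, their server tuples are independent and uniform on $[n]^\rho$. Give them independent uniform colors in $[r]$, and let $(s,\chi)$ be the tuple and the color of a uniformly chosen kept user.

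By Chernoff's bound, $K'\gtrsim K$ except with probability $e^{-\Omega(K)}$, and a given value violates (B1) with probability at most $2\exp(-K'/(8rn^{j-1}))$. For (B2), let $|J|\ge|J'|$, and consider the matrix that counts the kept users with each value of $(s_J,s_{J'})$. Applying the operator norm bound to each entry of $\Phi$ and $\Psi$ shows that (B2) holds if this matrix is within
\[
t=K'r^{-1/2}n^{-(|J|+|J'|)/2}
\]
of its mean in operator norm. We may take $v=K'n^{-|J'|}\ge t$, so this fails with probability at most $2n^{j-1}\exp(-K'/(4rn^{j-1}))$. By \eqref{eq:dense} and a union bound, the topology admits a balanced coloring with probability at least $1-1/K$. Fix such a topology and coloring.

Suppose first that $r<r_0$. Letting one user request every file in turn gives $N\le M_U+N\sum_{p\in\mathcal Z_k}R_p$, so $\sum_{p\in\mathcal Z_k}R_p\ge1/2$. Averaging with (B1) gives $T_{sd}\ge n/4$. This is enough, because $N/M_U\le10r_0$.

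Now let $r\ge r_0$. Choose $r$ disjoint blocks of $\ell$ files, and put $\cY=\C^{NF}$ and $m=\ell F$. As in the cut-set argument of \cite{man}, use $\ell$ demand vectors. In the $i$-th one, each kept user requests the $i$-th file of the block of its color. Associate with server $p$ the span in $\cY$ of the coefficient vectors of its $\ell$ transmissions. This span has dimension at most $mR_p$. The spans of the servers of a user, together with its cache, contain its whole block. The cache has dimension at most $M_UF\le m/4$, so \eqref{eq:decode} holds. Theorem~\ref{thm:dim} and (B1) give $mr^{1-1/j}\lesssim(2m/n)\,T_{sd}$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:dim}.

\subsection{An Auxiliary Estimation Problem}

Let $\varepsilon\in(0,1)$ be a small constant, depending only on $\rho$, that will be fixed at the end. Until then, the constants in $\lesssim$ do not depend on $\varepsilon$. Define weights
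\[
c_0=\frac1{\varepsilon r},\qquad c_{i+1}=\theta\varepsilon^ic_i\quad(0\le i<j),
\]
where $\theta$ is determined by $c_j=1$. Then $c_1$ equals $r^{1/j-1}$ times a constant that depends on $\varepsilon$ and $j$. Take $r_0$ large enough that $\theta\varepsilon^{j-1}\ge1$, so that the weights are nondecreasing.

Adjoin to $\cJ$ a top element $\top$, with the convention that $J\subsetneq\top$ for all $J\in\cJ$. Put $c_J=c_{|J|}$ and $c_\top=1$. Let $J\vee J'$ be $J\cup J'$ if this union lies in $\cJ$, and $\top$ otherwise. The ratios $c_{i+1}/c_i$ are at least $1$, and they shrink by the factor $\varepsilon$ at each step. Hence
\begin{equation}\label{eq:concave}
c_{J\vee J'}\,c_{J\cap J'}\le\varepsilon\,c_Jc_{J'}\qquad\text{if neither of $J,J'$ contains the other.}
\end{equation}

For $J\in\cJ$ define recursively an auxiliary space $\cN_J$ and the orthogonal sums
\[
\cH_J^-=\cY\oplus\bigoplus_{I\subsetneq J}\cN_I,\qquad \dim\cN_J=1+\dim\cH_J^-,\qquad \cH_J=\cH_J^-\oplus\cN_J .
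\]
All of them lie in $\cH=\cY\oplus\bigoplus_J\cN_J$. Let $\Pi_J^-$, $\Pi_J^0$ and $\Pi_J$ be the orthogonal projections onto $\cH_J^-$, $\cN_J$ and $\cH_J$. Note that $\Pi_J\Pi_{J'}=\Pi_{J\cap J'}$.

A \emph{design} assigns two matrices, called \emph{measurements}, to every $J\in\cJ$ and every value of $s_J$.
\begin{itemize}
\item The \emph{direct} measurement is any map $L_{J,0}:\cH\to\cH$ with $L_{J,0}=L_{J,0}\Pi_J^-$.
\item The \emph{masked} measurement is $L_{J,1}=B_J\Xi_J$, where $\Xi_J=D_J\Pi_J^-+\Pi_J^0$, and the maps $D_J:\cH_J^-\to\cN_J$ and $B_J:\cN_J\to\cN_J$ are arbitrary.
\end{itemize}
For an index $a=(J,t)$, write $J_a=J$ and $\Sigma_a=L_a^*L_a$. We abbreviate $c_{J_a}$ to $c_a$, and similarly for other quantities indexed by sets. Write $(J,t)<(J',t')$ if $J\subsetneq J'$, or if $J=J'$ and $t<t'$. If $a<b$, then $\Sigma_a$ is supported on $\cH_b^-$.

For $U\in\cJ\cup\{\top\}$ put
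\[
A_U=\Id+\sum_{a:\,J_a\subsetneq U}\Sigma_a,\qquad
E_\top=Y_\chi A_\top^{-1}Y_\chi^*,\qquad
E_U=\Id+L_{U,0}A_U^{-1}L_{U,0}^*\quad(U\in\cJ),
\]
where $Y_\chi$ is extended by zero to $\cH$. Given $\sigma>0$ and $\eta\in[0,1]$, set $\tau_J=4^{-|J|}\sigma$ and $\Omega_J=\Pi_J^-+\eta\Pi_J^0$. The \emph{loss} of a design is
\begin{equation}\label{eq:loss}
\cL_{\sigma,\eta}=\sum_{U\in\cJ\cup\{\top\}}c_U\,\E\ln\det E_U+\sum_{J\in\cJ}c_J\,\E\ln\det(\Xi_J\Xi_J^*)+\sum_a\frac{c_a}{\tau_a}\,\E\tr(\Omega_a\Sigma_a).
\end{equation}
We call its three parts the \emph{error}, \emph{mask} and \emph{power} terms. Observe that $\Xi_J\Xi_J^*=\Id+D_JD_J^*$. Let
\[
\cP=\sum_a\frac{c_a}{\tau_a}\,\E\tr(\Pi_a^-\Sigma_a).
\]

These definitions have a Gaussian interpretation. A standard Gaussian vector in $\cH$ is observed through each $L_a$ with independent unit noise. Then $E_\top$ is the error covariance with which the user estimates its block. For $U\in\cJ$, the term $\ln\det E_U$ charges a direct measurement only for the information that it adds to those of the proper subsets of $U$. A masked measurement makes it inexpensive to subtract a common direction from the measurements of larger sets. We will show that small subspaces force $\cP\ge m/4$ at some minimizer, whereas optimality forces $\cP\lesssim\varepsilon^{1/4}m$.

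\begin{lemma}\label{lem:min}
Suppose that
\begin{equation}\label{eq:small}
c_1\sum_i\E\dim\cX_{i,s_i}\le m/4 .
\end{equation}
Then there are $\sigma\ge1/\varepsilon$, $\eta\in(0,1]$ and a minimizer of $\cL_{\sigma,\eta}$ with the following properties.
\begin{enumerate}
\item[(i)] $\cP\ge m/4$.
\item[(ii)] For each $J\in\cJ$ there is a unit vector $z_J\in\cN_J$, depending only on $s_J$, such that $D_J^*z_J=0$ and $L_az_J=0$ for all $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only the error term of $\top$ can be negative. Since $E_\top\succeq(Y_\chi A_\top Y_\chi^*)^{-1}$, we have
\[
\ln\det E_\top\ge-m\ln\Big(1+\sum_a\tr(\Pi_a^-\Sigma_a)\Big).
\]
So $f(\sigma)=\inf\cL_{\sigma,0}$ is finite. For $\eta>0$ the loss is continuous and coercive in $(L_{J,0},B_J,D_J)$, so it has a minimizer.

Consider the design in which $\Sigma_{\{i\},0}$ is $\sigma$ times the projection onto $\cX_{i,s_i}$, and all other variables are zero. Its power terms do not depend on $\sigma$. By \eqref{eq:small}, its error terms for $U\in\cJ$ total at most $(m/4)\ln(1+\sigma)$. By \eqref{eq:decode}, at least $3m/4$ eigenvalues of $E_\top$ are $O(1/\sigma)$, and the others are at most $1$. Therefore $f(\sigma)\le-(m/2)\ln\sigma+O(1)$ as $\sigma\to\infty$, with constants that may depend on the subspaces. Since $(\ln2)/2>1/3$, there are arbitrarily large $\sigma$ with $f(\sigma/2)-f(\sigma)\ge m/3$. Fix one with $\sigma\ge1/\varepsilon$, and take $\eta>0$ so small that $\min\cL_{\sigma,\eta}\le f(\sigma)+m/12$. Every minimizer then satisfies
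\[
\cP=\cL_{\sigma/2,0}-\cL_{\sigma,0}\ge m/3-m/12=m/4 .
\]

For (ii), choose a unit vector $z_J\in\ker D_J^*$, which is possible because $\dim\cN_J>\dim\cH_J^-$. Put $\Lambda=\Id-z_Jz_J^*$, and replace every $L_a$ by $L_a\Lambda$. Only measurements with $J_a\supseteq J$ change. The result is a design: $B_J$ becomes $B_J\Lambda$, and $D_{J'}$ becomes $D_{J'}\Lambda$ for $J'\supsetneq J$. No mask or power term increases. The new matrices $A'_U$ satisfy $\Lambda(A_U')^{-1}\Lambda\preceq A_U^{-1}$, because the left side is the inverse of the compression of $A_U$ to $z_J^\perp$. So no error term increases either. Do this for each $J$ in turn. Later steps preserve the conditions obtained in earlier ones.
\end{proof}

\subsection{Properties of the Minimizer}

Assume \eqref{eq:small}, and fix the minimizer given by Lemma~\ref{lem:min}. Put $Y_\top=Y_\chi$, and $Y_U=L_{U,0}$ for $U\in\cJ$. Define
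\[
G_U=A_U^{-1}Y_U^*E_U^{-1}Y_UA_U^{-1},\qquad
\Gamma_J=\sum_{U\supsetneq J}c_U\,\E[G_U\mid s_J],
\]
where the sum includes $\top$. We have $0\preceq G_U\preceq A_U^{-1}$ and $\tr(A_\top G_\top)=m$. For $J\in\cJ$ put $\tilde A_J=A_J+\Sigma_{J,0}$. Then $\det E_J=\det\tilde A_J/\det A_J$ and $G_J=A_J^{-1}-\tilde A_J^{-1}$. Hence the differential of the sum of the error terms is
\begin{equation}\label{eq:diff}
-\sum_a\E\tr(\Gamma_a\,d\Sigma_a)+\sum_{J\in\cJ}c_J\,\E\tr(\tilde A_J^{-1}d\Sigma_{J,0}).
\end{equation}
Let $\Theta_J=\Xi_J^*(\Xi_J\Xi_J^*)^{-1}\Xi_J$, a projection whose range contains that of $\Sigma_{J,1}$. The numbers
\[
e_J=\tr(A_JG_J)=\tr(\tilde A_J^{-1}\Sigma_{J,0}),\qquad
e'_J=\tr(\Pi_J^-\Theta_J)=\tr\big(D_JD_J^*(\Id+D_JD_J^*)^{-1}\big)
\]
play the role of the ranks of the two measurements.

\begin{lemma}\label{lem:budget}
For all $I\in\cJ$ and all $a$,
\[
c_I\,\E[e_I+e_I']\le m,\qquad c_a\,\E\tr(\Pi_a^-\Sigma_a)\le\tau_am .
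\]
\end{lemma}
\begin{proof}
For $t>0$, let $\Lambda$ act as the identity on $\bigoplus_{J\supseteq I}\cN_J$, and as $e^{-t}$ on the orthogonal complement. Replace $L_a$ by $L_a\Lambda$ whenever $J_a\supseteq I$. For masked measurements this replaces $D_J$ by $D_J\Lambda$.

The unchanged matrices $\Sigma_a$ satisfy $\Lambda\Sigma_a\Lambda=e^{-2t}\Sigma_a$. Hence $A'_U\succeq\Lambda A_U\Lambda$ for all $U$. It follows that $E'_\top\preceq e^{2t}E_\top$, and that $E'_U\preceq E_U$ for $U\in\cJ$ with $U\supsetneq I$. The error terms with $U\not\supseteq I$ do not change, and no mask or power term increases. Finally, $A_I$ is unchanged, while $L_{I,0}$ and $D_I$ are multiplied by $e^{-t}$. So the loss changes by at most
\[
2tm-2t\,c_I\,\E\Big[e_I+e'_I+\tau_I^{-1}\tr\big(\Pi_I^-(\Sigma_{I,0}+\Sigma_{I,1})\big)\Big]+O(t^2).
\]
This must be nonnegative.
\end{proof}

\begin{lemma}\label{lem:kkt}
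Let $\delta_a$ be $1$ for direct measurements and $0$ for masked ones. Then
\begin{equation}\label{eq:kkt1}
L_a\Gamma_aL_a^*\preceq c_a\big(\delta_a\Id+L_a\Omega_aL_a^*/\tau_a\big).
\end{equation}
Moreover, if $U\in\cJ$ and $\Phi(s_U)\succeq0$ is supported on $\cH_U^-$, then
\begin{equation}\label{eq:kkt2}
\sum_{U'\supseteq U}c_{U'}\E\tr(G_{U'}\Phi)\le c_U\,\E\tr\big((A_U^{-1}+\Id/\tau_U)\Phi\big).
\end{equation}
\end{lemma}
\begin{proof}
Replace $L_a$ by $(\Id+tX)L_a$, where $X$ is a Hermitian function of $s_{J_a}$. The mask terms do not change. By \eqref{eq:diff}, stationarity gives
\[
L_a\Gamma_aL_a^*=c_aL_a(\delta_a\tilde A_a^{-1}+\Omega_a/\tau_a)L_a^* .
\]
Since $L_{J,0}\tilde A_J^{-1}L_{J,0}^*\preceq\Id$, this proves \eqref{eq:kkt1}. For \eqref{eq:kkt2}, replace $\Sigma_{U,0}$ by $\Sigma_{U,0}+t\Phi$ with $t>0$. This gives $\E\tr(\Gamma_U\Phi)\le c_U\E\tr((\tilde A_U^{-1}+\Id/\tau_U)\Phi)$. Add $c_U\E\tr(G_U\Phi)$ to both sides.
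\end{proof}

The next lemma takes the place of a change of basis. It shows that each measurement remains spread over many directions after we condition on any proper subset of its servers. Put
\[
Q_b=\Sigma_b(\tau_b\Id+\Sigma_b)^{-1}.
\]

\begin{lemma}\label{lem:spread}
If $I\subsetneq J_b$, then $\ \Pi_I\,\E[Q_b\mid s_I]\,\Pi_I\preceq(8c_I/c_b)\,\Id$.
\end{lemma}
\begin{proof}
Fix a value of $s_I$. We change the design only where $s_I$ takes this value, and all expectations in this proof are conditional on it. Let $z=z_I$. Since $Q_bz=0$, it suffices to bound $\E[v^*Q_bv]$ for unit vectors $v\in\cH_I$ orthogonal to $z$. Put
\[
u=\frac{v+z}{\sqrt2},\qquad L=L_b,\qquad g=L(\Id-Q_b)u=(\Id+LL^*/\tau_b)^{-1}Lu,\qquad \lambda=u^*Q_bu=\frac{v^*Q_bv}2 .
\]
Then
\begin{equation}\label{eq:g}
\|g\|^2\le g^*(\Id+LL^*/\tau_b)g=g^*Lu=\tau_b\lambda .
\end{equation}
Replace $\Sigma_{I,1}$ by $\Sigma_{I,1}+\tau_Iuu^*$, and replace $L$ by $L'=L-gu^*$. We check that the result is a design and bound the change in its loss.

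\emph{The measurement $(I,1)$.} Complete $z$ to an orthonormal basis $w_1,\ldots,w_{d-1},z$ of $\cN_I$. The vectors $\Xi_I^*w_i$ are orthogonal to $\Xi_I^*z=z$. Their span contains the range of $\Sigma_{I,1}$, and their Gram determinant is $\det(\Xi_I\Xi_I^*)$. Adjoin the vector $v+z$ to them. The $\cN_I$-components of the resulting $d$ vectors form a basis of determinant $1$. Their span is therefore the range of $(\Xi')^*$ for some $\Xi'=D'\Pi_I^-+\Pi_I^0$, and their Gram determinant is $\det(\Xi'\Xi'^*)$. This span contains the range of $\Sigma_{I,1}+\tau_Iuu^*$, so that matrix comes from a masked measurement $B'\Xi'$. The Gram determinant grows by a factor of at most $\|v+z\|^2=2$. Hence the mask and power terms of $(I,1)$ together grow by at most $(\ln2+1)c_I\le2c_I$.

\emph{The measurement $b$.} Since $u\in\cH_b^-$, \eqref{eq:g} shows that the power term of $b$ changes by
\[
(c_b/\tau_b)\,\E\big[\|g\|^2-2g^*Lu\big]\le-c_b\,\E\lambda .
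\]
If $b$ is direct, $L'$ is again a direct measurement. If $b$ is masked, with $L=B\Xi$, then $L'=B\Xi'$ for $\Xi'=\Xi(\Id-uu^*)+\Xi Q_buu^*$, which has the required form. We have
\[
\Xi'\Xi'^*=\Xi\Xi^*-\Xi uu^*\Xi^*+\Xi Q_buu^*Q_b\Xi^* .
\]
By concavity, $\ln\det(\Xi\Xi^*)$ grows by at most $\|\Theta_bQ_bu\|^2-\|\Theta_bu\|^2$. This is nonpositive, because $Q_b=Q_b\Theta_b$ and $0\preceq Q_b\preceq\Id$.

\emph{The error terms with $U\supsetneq J_b$.} For every vector $x$,
\[
\|L'x\|^2+\tau_I|u^*x|^2\ \ge\ \min_{\zeta\in\C}\big(\|Lx-\zeta g\|^2+\tau_I|\zeta|^2\big)=\|Lx\|^2-\frac{|g^*Lx|^2}{\tau_I+\|g\|^2}.
\]
Thus $A'_U\succeq A_U-L^*gg^*L/(\tau_I+\|g\|^2)$. Since $LA_U^{-1}L^*\preceq\Id$, the Sherman--Morrison formula gives
\[
(A'_U)^{-1}\preceq A_U^{-1}+\tau_I^{-1}A_U^{-1}L^*gg^*LA_U^{-1}.
\]
By concavity, $\ln\det E_U$ grows by at most $g^*LG_UL^*g/\tau_I$.

\emph{The other error terms.} If $b=(U,0)$, then $A'_U=A_U+\tau_Iuu^*$. The formula $x^*A^{-1}x=\max_y(2\operatorname{Re}x^*y-y^*Ay)$ gives
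\[
(x+\zeta u)^*(A'_U)^{-1}(x+\zeta u)\le x^*A_U^{-1}x+|\zeta|^2/\tau_I .
\]
Hence $E'_U\preceq E_U+gg^*/\tau_I$, and $\ln\det E_U$ grows by at most $\|g\|^2/\tau_I$. In every remaining error term, $Y_U$ is unchanged and $A_U$ does not decrease.

By \eqref{eq:kkt1}, \eqref{eq:g} and $\tau_b\le\tau_I/4$, the error terms grow in total by at most
\[
\tau_I^{-1}\,\E\big[g^*(L\Gamma_bL^*+c_b\Id)g\big]\le\frac{2c_b\tau_b}{\tau_I}\,\E\lambda\le\frac{c_b}2\,\E\lambda .
\]
Minimality now gives $0\le2c_I-(c_b/2)\E\lambda$, which is the claim.
\end{proof}

We now bound the interaction of two incomparable measurements. Define
\[
Z=\sum_a\frac{c_a}{\tau_a}\,\E\tr(\Omega_a\Sigma_a^2).
\]

\begin{lemma}\label{lem:cross}
If neither of $J_a,J_b$ contains the other, and $U=J_a\vee J_b$, then
\[
\sum_{U'\supseteq U}c_{U'}\,\E\big|\tr(G_{U'}\Sigma_a\Sigma_b)\big|\lesssim\sqrt\varepsilon\,(\sigma m+Z).
\]
\end{lemma}
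\begin{proof}
Write $\Sigma_b=Q_b^{1/2}(\tau_b\Sigma_b+\Sigma_b^2)^{1/2}$. By the Cauchy--Schwarz inequality, the sum is at most $\sqrt{S_1S_2}$, where
\[
S_1=\sum_{U'\supseteq U}c_{U'}\E\tr(G_{U'}\Sigma_aQ_b\Sigma_a),\qquad
S_2=\E\tr\big(\Gamma_b(\tau_b\Sigma_b+\Sigma_b^2)\big).
\]
Since $\Sigma_b\preceq A_{U'}$ for $U'\supsetneq J_b$, Lemma~\ref{lem:budget} gives $\E\tr(\Gamma_b\Sigma_b)\lesssim m$. Taking the trace of \eqref{eq:kkt1} against $L_bL_b^*$ gives $\E\tr(\Gamma_b\Sigma_b^2)\le c_b\delta_b\E\tr\Sigma_b+Z\le\sigma m+Z$. So $S_2\lesssim\sigma m+Z$, and it remains to show that $S_1\lesssim\varepsilon(\sigma m+Z)$.

Let $I=J_a\cap J_b$, and let $\Phi(s_{J_a})\succeq0$ be supported on $\cH_{J_a}$. Then $\tr(\Phi Q_b)=\tr(\Pi_I\Phi\Pi_I\cdot\Pi_IQ_b\Pi_I)$. Under the uniform distribution, the two factors are independent given $s_I$. By (B1), $\E_0[Q_b\mid s_I]\preceq4\E[Q_b\mid s_I]$. Since $\cH_I\subseteq\cH_a^-$, Lemma~\ref{lem:spread} and (B1) yield
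\begin{equation}\label{eq:mix}
\E_0\tr(\Phi Q_b)\lesssim\frac{c_I}{c_b}\,\E\tr(\Pi_a^-\Phi).
\end{equation}
We also note that $\Sigma_aA_U^{-1}\Sigma_a\preceq\Sigma_a$, because $A_U\succeq\Id+\Sigma_a$.

Suppose first that $U\in\cJ$. By \eqref{eq:kkt2}, $S_1\le c_U\E\tr((\Sigma_a+\Sigma_a^2/\tau_U)Q_b)$. The integrand depends only on $s_U$, so (B1) lets us pass to $\E_0$ at the cost of a factor $2$. Then \eqref{eq:mix}, Lemma~\ref{lem:budget} and \eqref{eq:concave} give
\[
S_1\lesssim\frac{c_Uc_I}{c_ac_b}(\sigma m+Z)\le\varepsilon(\sigma m+Z).
\]

Suppose next that $U=\top$. Since $G_\top\preceq A_\top^{-1}$, we have $S_1\le\E\tr(\Sigma_aQ_b)$. Moreover,
\[
\E\|\Pi_I\Sigma_a\Pi_I\|^2\le\E\tr(\Omega_a\Sigma_a^2)\le\frac{\sigma Z}{c_a},\qquad
\E\|\Pi_IQ_b\Pi_I\|^2\le\frac{\E\tr(\Pi_b^-\Sigma_b)}{\tau_b}\le\frac m{c_b}.
\]
So (B1), (B2), \eqref{eq:mix} and Lemma~\ref{lem:budget} give
\[
S_1\lesssim\frac{c_I}{c_ac_b}\,\sigma m+\Big(\frac{\sigma mZ}{r\,c_ac_b}\Big)^{1/2}.
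\]
By \eqref{eq:concave}, $c_I\le\varepsilon c_ac_b$, and hence $rc_ac_b\ge rc_0/\varepsilon=\varepsilon^{-2}$. Again $S_1\lesssim\varepsilon(\sigma m+Z)$.
\end{proof}

\subsection{Proof of the Dimension Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
We derive a contradiction from \eqref{eq:small} by one more variation of the minimizer. Put $\Sigma_{<b}=\sum_{a<b}\Sigma_a$. This matrix depends only on $s_{J_b}$, and it is supported on $\cH_b^-$. For all $b$ simultaneously, replace
\[
L_b\quad\text{by}\quad(\Id-\tfrac t2L_bL_b^*)\,L_b\,(\Id-t\Sigma_{<b}).
\]
This is a design; for a masked measurement, $D$ becomes $D(\Id-t\Sigma_{<b})$. A dot will denote the derivative at $t=0$. We have
\[
\dot\Sigma_b=-\Sigma_b^2-\Sigma_{<b}\Sigma_b-\Sigma_b\Sigma_{<b}.
\]
The mask terms have nonpositive derivatives, because $\Sigma_{<b}\succeq0$. Since $\Omega_b\Sigma_{<b}=\Sigma_{<b}$ and $\tr(\Sigma_{<b}\Sigma_b)\ge0$, the power terms have total derivative at most $-Z$.

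For the error terms, put $\bar A_U=A_U-\Id$. Summing the formula for $\dot\Sigma_b$ gives
\[
\dot A_U=-\bar A_U^2+\Delta_U,
\]
where $\Delta_U$ is the sum of $\Sigma_a\Sigma_b$ over the ordered incomparable pairs with $J_a,J_b\subsetneq U$. For an incomparable pair, this condition is equivalent to $U\supseteq J_a\vee J_b$. Thus Lemma~\ref{lem:cross} gives
\begin{equation}\label{eq:delta}
\sum_Uc_U\,\E|\tr(G_U\Delta_U)|\lesssim\sqrt\varepsilon\,(\sigma m+Z).
\end{equation}

Let $U\in\cJ$. Then $\dot\Sigma_{U,0}=\bar A_U^2-(\tilde A_U-\Id)^2$, and the derivative of $\ln\det E_U=\ln\det\tilde A_U-\ln\det A_U$ is
\[
\tr\big(A_U^{-1}(A_U-\Id)^2\big)-\tr\big(\tilde A_U^{-1}(\tilde A_U-\Id)^2\big)-\tr(G_U\Delta_U)
=-\tr\Sigma_{U,0}+\tr G_U-\tr(G_U\Delta_U).
\]
Here $\tr G_U\le e_U$, which is controlled by Lemma~\ref{lem:budget}.

The derivative of $\ln\det E_\top$ is $\|\bar A_\top\xi\|^2-\tr(G_\top\Delta_\top)$, where $\xi=A_\top^{-1}Y_\chi^*E_\top^{-1/2}$, so that $G_\top=\xi\xi^*$. Let $\Pi=Y_\chi^*Y_\chi$. Since $(\Id-\Pi)A_\top\xi=0$, we have $(\Id-\Pi)\bar A_\top\xi=-(\Id-\Pi)\xi$. Also $\|\xi\|^2\le m$ and $\bar A_\top G_\top\bar A_\top\preceq\bar A_\top$. Therefore
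\[
\|\bar A_\top\xi\|^2\le m+\tr(\Pi\bar A_\top).
\]
By (B1), each color has conditional probability at most $4/r$ given $s_{J_a}$. The blocks are disjoint and lie in $\cY\subseteq\cH_a^-$. So Lemma~\ref{lem:budget} gives
\[
\E\tr(\Pi\bar A_\top)\le\frac4r\sum_a\E\tr(\Pi_a^-\Sigma_a)\lesssim\frac{\sigma m}{rc_0}=\varepsilon\sigma m .
\]

The derivative of the loss is zero. Collecting these estimates, and using \eqref{eq:delta} and $\sigma\ge1/\varepsilon$, we obtain
\[
Z+\sum_{J\in\cJ}c_J\,\E\tr\Sigma_{J,0}\ \lesssim\ \sqrt\varepsilon\,(\sigma m+Z).
\]
For small $\varepsilon$ the multiple of $Z$ on the right can be absorbed, so the left side is $\lesssim\sqrt\varepsilon\,\sigma m$. The direct measurements therefore contribute $\lesssim\sqrt\varepsilon\,m$ to $\cP$. For a masked measurement $a=(J,1)$, we have $\Sigma_a=\Sigma_a\Theta_J$, and hence $\tr(\Pi_J^-\Sigma_a)\le(e'_J\tr(\Pi_J^-\Sigma_a^2))^{1/2}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:budget}, it contributes at most $(mZ/\tau_a)^{1/2}\lesssim\varepsilon^{1/4}m$. Thus
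\[
\cP\lesssim\varepsilon^{1/4}m .
\]

If $\varepsilon=\varepsilon(\rho)$ is small enough, this contradicts Lemma~\ref{lem:min}(i). So \eqref{eq:small} is false, and $\sum_i\E\dim\cX_{i,s_i}>m/(4c_1)$. With $\varepsilon$ now fixed, the right side is $\gtrsim mr^{1-1/j}$.
\end{proof}

\section{Parallel Transmissions}

The scheme of Section~\ref{sec:scheme} bounds the load of every server, so it is also order-optimal when the servers transmit in parallel.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, $T^\star_{pd}=\Theta\big((N/M_U)^{1-1/j}\big)$, with implied constants that depend only on $\rho$ and $\kappa$.
\end{cor}
\begin{proof}
The upper bound follows from \eqref{eq:ach} and Lemma~\ref{lem:nu}. The lower bound follows from $T_{pd}\ge T_{sd}/P$.
\end{proof}

\section{Results and Discussions}\label{sec:disc}

We compare Theorem~\ref{thm:main} with the minimum cover scheme and with the cut-set bound. Fix $\rho$, a non-integer $\kappa\in(1,\rho)$ and $N/M_U\ge2$, and let $P$ grow.

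Let $t=KM_U/N$ be an integer, and put $\alpha=\rho/P$. The scheme of \cite{mgl} serves the users in groups of $t+1$. For a fixed group, with probability tending to one, no server is attached to more than $2\alpha(t+1)$ of its members. Each symbol sent to that group then serves at most this many users. The users are missing $K-t$ files in total, so the average latency is $\Omega\big((K-t)/(\alpha t)\big)=\Omega(PN/M_U)$, whatever the server storage. This exceeds $T^\star_{sd}$ by a factor of order $(N/M_U)^{1/\lceil\kappa\rceil}$.

A cut-set bound takes a set of $x$ servers, together with the $y$ users attached only to those servers, and applies a single-link bound. It can force a total rate of at most $\min\{y,N/M_U\}$ on that set. For fixed $x$ and $y$, the expected number of $x$-sets with at least $y$ such users is $O(P^{x-(\rho-\kappa)y})$. So with high probability $y\le x/(\rho-\kappa)$ for every set with $x\le N/M_U$. The constant rates $R_p=\max\{1,1/(\rho-\kappa)\}$ then satisfy all the cut-set bounds. These bounds therefore miss the whole factor $(N/M_U)^{1-1/\lceil\kappa\rceil}$.

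Theorem~\ref{thm:main} also shows when more server storage stops helping. Raising $M_S$ from the level \eqref{eq:storage} to the full library improves $T^\star_{sd}$ by at most a constant factor. That level tends to the MDS value $N/\rho$, in relative terms, as $M_U/N\to0$.

\section{Conclusions and future work}

For linear schemes in characteristic zero, fixed $\rho$, and storage at least \eqref{eq:storage}, we have determined the order of the optimal latency for $K=\lceil P^\kappa\rceil$ users. The result holds for every non-integer $\kappa\in(1,\rho)$, in the range of cache sizes given in Theorem~\ref{thm:main}. A two-round alignment scheme attains it, and Theorem~\ref{thm:dim} shows that neither coded placement, full replication, nor advance knowledge of the topology improves the order.

Two questions remain. The first concerns the transitions between the steps, where $K$ lies between $P^{j-1}$ and about $(N/M_U)P^{j-1}\ln P$; there our bounds need not match. The second is whether the staircase persists over a fixed finite field, or for nonlinear schemes. Our proof uses positive semidefinite matrices throughout, so it does not apply to those cases.

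\begin{thebibliography}{99}
\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.
\bibitem{mgl} N.~Mital, D.~G\"und\"uz, and C.~Ling, ``Coded caching in a multi-server system with random topology,'' arXiv:2003.05058, 2020.
\bibitem{ji} M.~Ji, M.~F. Wong, A.~M. Tulino, J.~Llorca, G.~Caire, M.~Effros, and M.~Langberg, ``On the fundamental limits of caching in combination networks,'' in \emph{Proc. IEEE SPAWC}, 2015, pp.~695--699.
\bibitem{zy} A.~A. Zewail and A.~Yener, ``Combination networks with or without secrecy constraints: The impact of caching relays,'' arXiv:1712.04930, 2017.
\bibitem{wan1} K.~Wan, D.~Tuninetti, M.~Ji, and P.~Piantanida, ``Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement,'' arXiv:1701.06884, 2017.
\bibitem{bwc} M.~Bayat, K.~Wan, and G.~Caire, ``Routing-based delivery in combination-type networks with random topology,'' arXiv:1903.06082, 2019.
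\bibitem{wan2} K.~Wan, M.~Ji, P.~Piantanida, and D.~Tuninetti, ``Caching in combination networks: A novel delivery by leveraging the network topology,'' arXiv:1802.10479, 2018.
\bibitem{mkr} P.~N. Muralidhar, D.~Katyal, and B.~S. Rajan, ``Maddah-Ali-Niesen scheme for multi-access coded caching,'' arXiv:2101.08723, 2021.
\bibitem{barthe} F.~Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol.~134, pp.~335--361, 1998.
\bibitem{forster} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, no.~4, pp.~612--625, 2002.
\bibitem{dsw} Z.~Dvir, S.~Saraf, and A.~Wigderson, ``Breaking the quadratic barrier for 3-LCC's over the reals,'' in \emph{Proc. ACM STOC}, 2014.
\bibitem{dh} Z.~Dvir and G.~Hu, ``Sylvester--Gallai for arrangements of subspaces,'' arXiv:1412.0795, 2014.
\bibitem{dgos} Z.~Dvir, A.~Garg, R.~Oliveira, and J.~Solymosi, ``Rank bounds for design matrices with block entries and geometric applications,'' arXiv:1610.08923, 2016.
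\bibitem{pda} Q.~Yan, M.~Cheng, X.~Tang, and Q.~Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, pp.~5821--5833, 2017.
\bibitem{tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, no.~4, pp.~389--434, 2012.
\end{thebibliography}

\end{document}
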